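# The Variance Cost of Unbiased Value Estimates for Optimized Policies

Claude

*Autonomous unpublished manuscript*

A policy that is optimized on an estimated Markov decision process looks better than it is. Mannor, Simester, Sun, and Tsitsiklis (2007) remove this bias with a validation sample. Reserving a fraction $1/J$ of the data for this purpose multiplies the variance by $J$. We ask how much of this factor can be avoided by any procedure whose estimate is exactly unbiased and whose policy is, in expectation and at every parameter value, as good as theirs. We consider $m$ states, at most two actions per state, known transitions, and Gaussian rewards with known variances, and we measure error against the largest variance for a fixed policy. For large $m$ and $J$, the best worst-case factor is $\min\{J,\sqrt{Jm}\}$ up to logarithmic factors, and cross-validation attains it. If $m\ge J^{1+\delta}$ for a fixed $\delta>0$, the factor is of order $J$, so a single validation sample is optimal up to a constant.

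*Key words*: value function; optimization bias; validation sample; cross-validation; lower bound

## 1. Introduction

Mannor et al. (2007) approximate the bias and variance of the estimated value of a fixed policy in a Markov decision process (MDP). They also observe that a much larger bias appears when the policy is chosen with the same data. Their remedy is to optimize on a calibration sample and evaluate on a validation sample. We call this procedure *the split*. In their §5.1 they raise the question of how the data should be divided, and leave it to be settled empirically.

That question concerns a trade-off between the quality of the policy and the precision of its evaluation. In this paper, we determine how much of the trade-off is caused by the split and how much is faced by every unbiased procedure.

### 1.1. Sources of the Cost

If a fraction $1/J$ of the data is reserved, the split has $J$ times the variance of a full-sample estimate for a fixed policy. Part of this cost is waste, because the calibration sample also contains information about the value of the chosen policy. The rest comes from the sensitivity of the optimal policy to the data.

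We separate the two parts for known transitions, Gaussian rewards, and at most two actions per state. If actions do not affect transitions, cross-validation reduces the factor $J$ to $O(\sqrt J)$, whatever the number of states. In general it reduces the factor to $O(\sqrt{Jm})$, where $m$ is the number of states.

Our main result is a lower bound of $\min\{J,\sqrt{Jm}\}$, up to logarithmic factors. It applies to every exactly unbiased procedure whose policy is as good as that of the split. The procedure may choose its policy in any way, and in particular may regularize or randomize it to make evaluation easier. The proof constructs an MDP in which two policies are almost tied in estimated value, although they collect their rewards in substantially different places.

### 1.2. Literature

Sample splitting is known to be improvable. Cohen and Sackrowitz (1989) improve on it for estimating a selected mean, and Fithian et al. (2014) do so for tests after selection. Blum et al. (1999) show that cross-validation is at least as accurate as a single holdout when the fitted rules are mixed. Kumar et al. (2013) and Bayle et al. (2020) bound the covariance between folds through stability, and our upper bound starts from the same decomposition. Gupta et al. (2024) correct the in-sample value of optimization problems with linear objectives. They accept a small bias, and their accuracy guarantees rely on stability or weak coupling.

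The closest lower bounds are recent. Nachum et al. (2025, 2026) show that $J$-fold cross-validation loses a factor of order at least $\sqrt J$ for empirical risk minimization. Their first paper also exhibits learning rules for which it loses a factor of order $J$. These results concern the cross-validation estimator only. Shah and Li (2026) obtain the order $\sqrt J$ for all unbiased estimators of the expected reward of a given Best-of-$N$ selector, with constants that depend on the number of candidates.

Our bound ranges over policy selection rules as well as estimators. It also identifies the dependence on the size of the problem, and reaches order $J$ in MDPs with little more than $J$ states.

The construction borrows several tools. Gumbel shocks make dynamic programs solvable in closed form, as in Rust (1987) and the polymer model of Brunet and Derrida (2004). Cortines (2016) shows that optimal paths in the latter model merge on a logarithmic time scale, and Lemma B.1 is an elementary bound of that kind. We also use the representation of the Laplace law as a normal scale mixture (Andrews and Mallows 1974) and the isolation argument of Mulmuley et al. (1987) and Beier and Vöcking (2006).

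### 1.3. Overview

We formulate the problem in §2 and work through a single-state example in §3. In §4, we state the upper bound, the construction, and the main theorem, and then consider estimated transitions. We discuss limitations in §5. The longer proofs are in the appendices.

## 2. A Formal Description of the Problem

Consider an MDP with $m$ states, finitely many actions, and discount factor $\alpha\in(0,1)$. Let $Y^\pi$ be the value function of a policy $\pi$, and let $V(\pi)=\nu^\top Y^\pi$ for a fixed initial distribution $\nu$. Until §4.3, the transition probabilities are known.

Each state-action pair has either a known reward or a Gaussian reward with unknown mean and known positive variance. For each of the $n$ pairs of the second kind, we observe $N$ independent rewards. Dividing each sample mean by its standard error gives a sufficient statistic
$$Z\sim\mathcal N(\mu,I_n),\qquad \mu\in\mathbb R^n\ \text{unknown}.$$
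Values are linear in the rewards, so
$$V(\pi)=c_\pi+d_\pi\cdot\mu$$
for a known scalar $c_\pi$ and a known vector $d_\pi$. Each entry of $d_\pi$ is the discounted occupancy of a pair multiplied by its standard error.

For a fixed policy, the estimate $c_\pi+d_\pi\cdot Z$ has variance $|d_\pi|^2$. This is the reward term of the variance formula of Mannor et al. (2007, Corollary 4.1). With maxima taken over deterministic stationary policies, define
$$\sigma^2=\max_\pi|d_\pi|^2,\qquad M(z)=\max_\pi\,(c_\pi+d_\pi\cdot z).$$
We assume that $\sigma>0$, and write $K$ for the number of these policies.

A *procedure* maps the data, and possibly independent randomness, to a policy $\hat\pi$ and an estimate $\hat V$. The policy may be a mixture of deterministic stationary policies, such as a division of the customers among several mailing rules. This covers all policies, because each has the occupancies of some mixture (Puterman 1994, §6.9). The error of the procedure is
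$$\mathcal E=\hat V-V(\hat\pi).$$

Fix an integer $J\ge2$ that divides $N$. The split optimizes on $(1-1/J)N$ observations per pair, obtaining $\hat\pi_{\rm cal}$, and evaluates this policy on the remaining observations. We call a procedure

- *unbiased* if $\mathbb E_\mu[\mathcal E]=0$ for all $\mu$;
- *$J$-competitive* if $\mathbb E_\mu[V(\hat\pi)]\ge\mathbb E_\mu[V(\hat\pi_{\rm cal})]$ for all $\mu$.

We do not require unbiasedness conditional on $\hat\pi$. The quantity of interest is
$$\Gamma(m,J)=\sup_{\text{MDPs}}\ \inf_{\text{procedures}}\ \sup_\mu\ \frac{\mathbb E_\mu[\mathcal E^2]}{\sigma^2}.$$
The outer supremum is over MDPs with at most $m$ states and at most two actions per state. The infimum is over unbiased $J$-competitive procedures. The split shows that $\Gamma(m,J)\le J$. Our bounds on $\Gamma$ hold for every $\alpha$ and $N$.

## 3. An Illustration

Divide the data into $J$ equal folds, and run the split $J$ times, reserving a different fold each time. *Cross-validation* returns the equal mixture of the $J$ policies and the average of the $J$ estimates. It is unbiased, and its policy has the same expected value as that of the split.

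Consider the example in §4.2 of Mannor et al., with one state and two identical actions, scaled so that $\sigma=1$. Let $U_j$ be the difference between the two sample means in fold $j$, standardized to be $\mathcal N(0,1)$. The error of cross-validation is
$$\mathcal E=\frac1{\sqrt{2J}}\sum_{j=1}^J\Big(U_j'+U_j\operatorname{sign}\sum_{l\ne j}U_l\Big),$$
where the $U'_j$ are further independent standard normal variables. Let $\phi$ be the standard normal density. We have $\mathbb E[U_1\operatorname{sign}(s+U_1)]=2\phi(s)$, so conditioning on $\sum_{l\ge3}U_l$ gives
$$\mathbb E[\mathcal E^2]=1+\frac{2\phi(0)^2(J-1)}{\sqrt{2J-3}}.$$
This is about $1.69$ for $J=10$ and $3.25$ for $J=100$. The split has errors of $10$ and $100$.

The gain is large because removing one fold seldom changes the chosen action. To prevent such a gain, the gap between two substantially different policies must often be far smaller than its standard error.

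## 4. Analysis

### 4.1. What Cross-Validation Achieves

The following proposition is proved in Appendix A.

**Proposition 4.1.** *In the model of §2, cross-validation satisfies, for every $\mu$,*
$$\mathbb E_\mu[\mathcal E^2]\le\sigma^2\min\big\{J,\ 1+15\sqrt{J\ln K}\big\}.$$

With at most $|A|$ actions per state, we have $\ln K\le m\ln|A|$. If actions do not affect transitions, the problem separates across states. The errors from different states are then independent with mean zero, and $\sigma^2$ is the sum of the corresponding single-state quantities. Applying the proposition to each state gives the following.

**Corollary 4.1.** *In the model of §2, if the transition probabilities do not depend on the action, then cross-validation satisfies $\mathbb E_\mu[\mathcal E^2]\le\sigma^2(1+15\sqrt{J\ln|A|})$.*

Thus, without controlled dynamics, a factor of order $J$ requires exponentially many actions.

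### 4.2. What No Unbiased Procedure Achieves

We first derive one consequence of each requirement. The first is a converse of the identity of Stein (1981), which we will use in the manner of the variance bounds of Barankin (1949). Write $\hat d=d_{\hat\pi}$.

**Lemma 4.1.** *If a procedure is unbiased and $\mathbb E_\mu[\mathcal E^2]<\infty$, then for every Lipschitz function $F$,*
$$\mathbb E_\mu[\mathcal E\,F(Z)]=\mathbb E_\mu[\hat d\cdot\nabla F(Z)].$$

**Proof.** The likelihood ratio of $\mu+t$ to $\mu$ is $\exp(t\cdot(Z-\mu)-|t|^2/2)$, and the error at $\mu+t$ is $\mathcal E-t\cdot\hat d$. Unbiasedness at $\mu+t$ therefore gives
$$\mathbb E_\mu[\mathcal E\,e^{t\cdot(Z-\mu)}]=\mathbb E_\mu[(t\cdot\hat d)\,e^{t\cdot(Z-\mu)}].$$
Because $\mathcal E$ is square integrable and $\hat d$ is bounded, we may differentiate repeatedly at $t=0$. This proves the identity for polynomials. Both sides are continuous in the norm $(\mathbb E_\mu[F^2+|\nabla F|^2])^{1/2}$. Polynomials are dense in the corresponding Gaussian Sobolev space, which contains the Lipschitz functions (Bogachev 1998). □

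For the second consequence, draw $\mu$ from $\mathcal N(0,I_n)$. In this subsection and Appendix B, $\mathbb E$ without a subscript includes this draw, so that $Z\sim\mathcal N(0,2I_n)$.

**Lemma 4.2.** *Suppose that all $c_\pi$ are zero, and let $\Delta=M(Z)-\hat d\cdot Z$. Every $J$-competitive procedure satisfies*
$$\mathbb E[\Delta]\le\frac{\mathbb E[M(Z)]}{2J-1}.$$

**Proof.** The posterior mean of $\mu$ is $Z/2$, so $\mathbb E[V(\hat\pi)]=\mathbb E[M(Z)-\Delta]/2$. The calibration estimate $Z_{\rm cal}$ of $\mu$ has law $\mathcal N(0,vI_n)$ with $v=(2J-1)/(J-1)$, and $\mathbb E[\mu\mid Z_{\rm cal}]=Z_{\rm cal}/v$. Because $M$ is positively homogeneous,
$$\mathbb E[V(\hat\pi_{\rm cal})]=\mathbb E[M(Z_{\rm cal})]/v=\mathbb E[M(Z)]/\sqrt{2v}.$$
Hence $\mathbb E[\Delta]\le(1-\sqrt{2/v})\,\mathbb E[M(Z)]\le(1-2/v)\,\mathbb E[M(Z)]$. □

A competitive procedure must therefore nearly maximize the estimated value. It must switch policies within a narrow band around a tie, and Lemma 4.1 converts this switch into variance.

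We now construct an MDP with frequent near-ties. Fix integers $k\ge1$ and $r\ge32$ with $2^{r/2}\ge3(k+r)$, and set
$$T=2^k,\qquad \ell=k+r,\qquad \theta=\ell/r,\qquad D=T\ell,\qquad \lambda=2^{r+1}.\tag{1}$$

*Structure.* Take a complete binary tree with $T$ leaves, which have height zero. Each node of height $j<k$ carries $B_j=2^{\lceil(j+r)/4\rceil}$ *gates*, and the root carries two. A gate is a menu of *options*, grouped into *bundles*. A gate at a leaf has one bundle. A gate at any other node has one bundle for each pair consisting of a gate of the left child and a gate of the right child.

*Dynamics.* In the initial state, the decision maker selects one of the two root gates. At a gate, she selects an option and receives its Gaussian reward. A fair coin then sends her to one of the two gates named by the bundle of that option. After an option at a leaf, the process is absorbed. All other rewards are known to be zero.

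A deterministic policy uses exactly one option at each node. We identify it with this set $p$ of $2T-1$ options. Given positive weights $s_o$, we choose the reward variances so that
$$d_p\cdot Z=\sum_{o\in p}s_oZ_o.\tag{2}$$

*Parameters.* The bundle sizes are independent Poisson variables with mean $\lambda$, and the $s_o^2$ are independent exponential variables with mean one. They are drawn once and are known to the procedure.

This choice makes the best estimated reward in each bundle essentially Gumbel. As a result, the estimated values of the two root gates differ by only $O(1)$. Yet the optimal policies starting from them merge with probability only $O(1/\ln B_j)$ at height $j$. For bounded $\theta$, the difference between these policies thus has a standard error of order $\sqrt D$. The MDP remains small because all gates at a node share the gates below them.

The next proposition is proved in Appendix B.

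**Proposition 4.2.** *Let $k$ and $r$ be as above, and let $J\ge2^{54}\theta^{20}D$. Some realization of the construction is an MDP with at most $2^{k+2r+3}$ states and at most two actions per state, in which every unbiased procedure with $\mathbb E[\Delta]\le\mathbb E[M(Z)]/J$ satisfies*
$$\mathbb E[\mathcal E^2]\ge2^{-69}\theta^{-30}\sqrt{JD}\;\sigma^2.\tag{3}$$
*In particular, (3) holds for every unbiased $J$-competitive procedure.*

Suitable choices of $k$ and $r$, given in Appendix C, yield our main result.

**Theorem 4.1.** *In the model of §2, there are absolute constants $c>0$ and $m_0$ such that the following hold.*

(a) *For all $m$ and $J$, $\ \Gamma(m,J)\le\min\{J,14\sqrt{Jm}\}$.*

(b) *If $\min\{m,J\}\ge m_0$, then*
$$\Gamma(m,J)\ge\frac{c\,\min\{J,\sqrt{Jm}\}}{(\ln\min\{m,J\})^{41}}.$$

(c) *If $0<\delta\le1$, $m\ge J^{1+\delta}$, and $J$ is sufficiently large in terms of $\delta$, then $\Gamma(m,J)\ge c\,\delta^{40}J$.*

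The theorem locates a transition at a validation fraction of about $1/m$. Well below that fraction, cross-validation improves on the factor $J$ in every MDP of the class. Polynomially above it, no unbiased competitive procedure improves on the split by more than a constant in the worst case. Note that the lower bounds use competitiveness only on average over a single prior.

### 4.3. Estimated Transition Probabilities

Now let both transitions and rewards be estimated from $N$ observations per pair, as in Mannor et al. Let $\sigma_N^2$ be the maximum, over deterministic policies, of their variance approximation $\nu^\top XWX^\top\nu$. Both of our bounds persist for large $N$, as we show in Appendix D.

**Proposition 4.3.** (a) *Fix the states, the actions, $\alpha$, $\nu$, $J$, and a bound on the fourth moments of the rewards. Uniformly over such models, as $N\to\infty$, cross-validation has mean squared error at most*
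$$\sigma_N^2\min\big\{J,\ 1+15\sqrt{Jm\ln|A|}\big\}+o(1/N).$$

(b) *In the MDP of Proposition 4.2, let $N$ be sufficiently large. Every unbiased procedure that is competitive with the split based on estimated transitions has, for some $\mu$, mean squared error at least $2^{-70}\theta^{-30}\sqrt{JD}\,\sigma_N^2$.*

In part (a), cross-validation retains the $O(1/N)$ fixed-policy bias that the split also has.

## 5. Concluding Remarks

For known transitions and Gaussian rewards, we have determined the worst-case variance cost of unbiased evaluation up to logarithmic factors. The single-state example suggests that a validation sample is very wasteful. Once actions affect transitions, that conclusion can fail with only two actions and $J^{1+\delta}$ states.

The lower bound describes growth rates. Its constants have not been optimized, and it says nothing numerically about five or ten folds. The hard MDPs have a single initial state and unequal reward variances, and we do not claim that they are typical.

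Two questions remain open. The first is whether some logarithmic factor is needed in Theorem 4.1(b). The second is whether biased estimates must also pay a factor that is polynomial in $m$. Our proof uses exact unbiasedness and does not address this.

## Appendix A

**Proof of Proposition 4.1.** The estimate of $\mu$ from fold $j$ is $\mu+\sqrt J\zeta_j$, where the $\zeta_j$ are independent standard normal vectors. Let $d(z)$ be the vector of a policy attaining $M(z)$, with a fixed rule for ties. Put $h=\sqrt J/(J-1)$ and $d_j=d(\mu+h\sum_{l\ne j}\zeta_l)$. Then
$$\mathcal E=J^{-1/2}\sum_j\zeta_j\cdot d_j.$$
Each $\zeta_j\cdot d_j$ has second moment at most $\sigma^2$, which gives the bound $J\sigma^2$.

Let $z_0=\mu+h\sum_{l\ge3}\zeta_l$, $d_0=d(z_0)$, and $v=d_1-d_0$. For $j=1,2$, neither $d_j$ nor $d_0$ depends on $\zeta_j$. Together with the Cauchy–Schwarz inequality, this gives
$$\mathbb E_\mu[(\zeta_1\cdot d_1)(\zeta_2\cdot d_2)]=\mathbb E_\mu[(\zeta_1\cdot(d_1-d_0))(\zeta_2\cdot(d_2-d_0))]\le\mathbb E_\mu|v|^2.$$
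By symmetry and $|v|\le2\sigma$,
$$\mathbb E_\mu[\mathcal E^2]\le\sigma^2+2\sigma J\,\mathbb E_\mu|v|.\tag{A1}$$

Let $z=z_0+h(\zeta_1+\zeta_2)$. The policy that defines $d_1$ is at least as good at $z_0+h\zeta_2$ as the policy that defines $d_0$. Evaluating both at $z$ gives
$$M(z)\ge M(z_0)+h\,d_0\cdot(\zeta_1+\zeta_2)+h(\zeta_1\cdot v)_+.$$
Convexity gives $M(z)\le M(z_0)+h(\zeta_1+\zeta_2)\cdot d(z)$. Because $z$ is symmetric in the $\zeta_j$, taking expectations yields
$$\phi(0)\,\mathbb E_\mu|v|\le\frac2J\,\mathbb E_\mu\Big[d(z)\cdot\sum_j\zeta_j\Big]\le\frac{2\sigma}J\sqrt{2J\ln K}.$$
The last step is the usual bound on the expected maximum of $K$ centered normal variables. Substitute this into (A1) and use $4\sqrt2/\phi(0)<15$. □

The proof applies to any finite family of pairs $(c_\pi,d_\pi)$.

## Appendix B

**Proof of Proposition 4.2.** Call a realization *regular* if every bundle has between $1$ and $2\lambda$ options and every $s_o^2\le4\ell$. The number of bundles is at most
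$$\sum_{j=0}^k2^{k-j}\cdot8\cdot2^{3(j+r)/4}\le51\cdot2^{k+3r/4}\le2^\ell.$$

In a regular realization, implement each option as a state with one action. Implement a gate with $b$ bundles as a complete binary decision tree with $2\lambda b$ exits, mapped onto its options. Such a gate uses at most $4\lambda b-1$ states, including its options. With the initial and absorbing states, there are at most $4\lambda2^\ell=2^{k+2r+3}$ states.

An option of height $j$ that a policy uses is reached with probability $2^{j-k}$, at a time $t_j$ that depends only on $j$. Giving its reward the standard deviation $\sqrt N s_o2^{k-j}\alpha^{-t_j}$ produces (2). There are at most $2^{2\ell+2}$ options, so $\mathbb E\max_o|Z_o|\le2\sqrt{(2\ell+3)\ln2}\le2.5\sqrt\ell$. Every regular realization therefore satisfies
$$\sigma^2\le8D,\qquad\mathbb E[M(Z)]\le10D.\tag{B1}$$

Let $M_i(z)$ be the largest estimated value among policies that use root gate $i$, and let $G=|M_1-M_2|$. Let $p^*$ be the best policy at $Z$, and let $p^{**}$ be the best policy through the other root gate. Both are almost surely unique. Write $d^*$ and $d^{**}$ for their vectors, and put
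$$Q=d^*\cdot(d^*-d^{**})=\sum_{o\in p^*\setminus p^{**}}s_o^2.$$

We use $\overline{\mathbb E}$ and $\overline{\mathbb P}$ when the realization is also random, and $\mathcal R$ for the event that it is regular. Given the bundle sizes, the *scores* $y_o=s_oZ_o$ are independent with characteristic function $\overline{\mathbb E}\,e^{-t^2s_o^2}=1/(1+t^2)$. They therefore have the Laplace density $e^{-|y|}/2$.

**Lemma B.1.** *Let $E_1,\dots,E_B$ be independent exponential variables with mean one, where $B\ge3$, and let $\omega_i=E_i^{-1}/\sum_lE_l^{-1}$. The expectation $\kappa(B)$ of $\sum_i\omega_i^2$ is at most $1/(\ln B-1)$.*

**Proof.** Let $S=\sum_{l\ge2}E_l^{-1}$. Then $\omega_1=1/(1+E_1S)$, and the conditional mean of $\omega_1^2$ given $S$ is at most $\int_0^\infty(1+xS)^{-2}dx=1/S$.

The $i$th smallest of $E_2,\dots,E_B$ has mean $\sum_{l=1}^i1/(B-l)\le i/(B-i)$. The function $x\mapsto1/\sum_ix_i^{-1}$ is concave and increasing on the positive orthant. Jensen's inequality, applied to the order statistics, gives
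$$\kappa(B)\le\frac{B}{\sum_{i=1}^{B-1}(B-i)/i}=\frac1{\sum_{i=1}^B1/i-1}\le\frac1{\ln B-1}.\qquad\square$$

**Lemma B.2.** *Let $\eta=2^{-18}\theta^{-10}$. For $0<w\le1$,*
$$\overline{\mathbb E}\big[\mathbf 1_{\mathcal R}\mathbf 1_{\{G<w\}}Q\big]\ge\eta wD.$$

**Proof.** *Step 1: An exactly solvable model.* Let $\Lambda=r\ln2$. For $y\ge0$, the probability that a bundle has no score above $y$ is
$$\exp(-\lambda e^{-y}/2)=\exp(-e^{-(y-\Lambda)}).$$
This is the distribution function of $\Lambda+g$, where $g$ is standard Gumbel. Assign to each bundle its best score if that score is positive. Otherwise, assign an independent draw of $\Lambda+g$ conditioned to be nonpositive. The assigned numbers $h$ are independent copies of $\Lambda+g$.

For gate $i$ of a leaf $v$, let $U(v,i)$ be the number assigned to its bundle. For a node $v$ with children $v'$ and $v''$, let
$$U(v,i)=\max_{i',i''}\big\{h_{v,i,i',i''}+U(v',i')+U(v'',i'')\big\}.$$
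Let $\tilde G=|U(\text{root},1)-U(\text{root},2)|$. Following the maximizers down from a root gate selects one gate at every node. Let $H$ be the number of leaves at which the two root gates lead to different gates.

*Step 2: Its distribution.* We use the following standard fact. For constants $u_a$ and independent standard Gumbel variables $g_a$, the variable $\max_a(u_a+g_a)-\ln\sum_ae^{u_a}$ is standard Gumbel. It is independent of the maximizer, whose law is proportional to $e^{u_a}$.

Put $\gamma(v,i)=U(v,i)-\Lambda$ at leaves, and elsewhere
$$\gamma(v,i)=U(v,i)-\Lambda-\ln\sum_{i',i''}e^{U(v',i')+U(v'',i'')}.$$
Let $\omega_v$ be the probability vector proportional to $(e^{\gamma(v,i)})_i$. Reveal the nodes in order of increasing height. Given all earlier nodes, the $\gamma(v,i)$ are independent standard Gumbel variables. They are independent of the maximizers at $v$, which are independent draws from $\omega_{v'}\otimes\omega_{v''}$. Multiplying these conditional laws shows that all the $\gamma(v,i)$ are independent, and that given all of them, the maximizers are independent with the stated laws.

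Thus, given $\gamma$, two different gates at $v$ select the same gate at a child $v'$ with probability $|\omega_{v'}|^2$. The variables $e^{-\gamma(v,i)}$ are exponential with mean one. Multiplying along each path from the root to a leaf gives
$$\overline{\mathbb E}[H\mid\gamma(\text{root},\cdot)]=qT,\qquad q=\prod_{j=0}^{k-1}\big(1-\kappa(B_j)\big).$$
Because $r\ge32$, we have $\ln B_j-1\ge(j+r)/8$. Lemma B.1 gives
$$q\ge\prod_{j=0}^{k-1}\frac{j+r-8}{j+r}=\prod_{i=1}^8\frac{r-i}{k+r-i}\ge(2\theta)^{-8}.$$
The difference of two independent standard Gumbel variables is logistic, so
$$\overline{\mathbb E}\big[\mathbf 1_{\{\tilde G<w\}}H\big]=qT\tanh(w/2)\ge qTw/3.\tag{B2}$$

*Step 3: Return to the MDP.* Call a bundle *good* if

- it has at most $2\lambda$ options;
- it has a score of at least $\Lambda/2$;
- all its options satisfy $s_o^2\le4\ell$ and $Z_o^2\le16\ell$.

These conditions fail with probabilities at most $e^{-\lambda/3}$, $\exp(-2^{r/2})$, and $2\lambda e^{-4\ell}$, respectively. Each of these is at most $e^{-3\ell}$. The event $\mathcal G$ that all bundles are good therefore has $\overline{\mathbb P}(\mathcal G^c)\le3e^{-2\ell}$.

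Condition on all bundles outside root gate $i$. Then $U(\text{root},i)$ is a shifted Gumbel variable, with density at most $1/e$, and the other root value is fixed. The conditional probability of $\tilde G<w$ is thus at most $w$. Every bundle lies outside at least one of the two root gates, so
$$\overline{\mathbb P}(\mathcal G^c,\ \tilde G<w)\le6we^{-2\ell}\le qw/12.$$
The last inequality uses $q\ge\ell^{-8}$ and $\ell\ge32$. Because $H\le T$, (B2) gives $\overline{\mathbb E}[\mathbf 1_{\mathcal G}\mathbf 1_{\{\tilde G<w\}}H]\ge qTw/4$.

On $\mathcal G$, the realization is regular, the recursion of Step 1 is the actual optimization, and $G=\tilde G$. At each leaf counted by $H$, the policy $p^*$ uses an option outside $p^{**}$. This option is the best of its bundle, so
$$s_o^2=\frac{y_o^2}{Z_o^2}\ge\frac{\Lambda^2}{64\ell}\ge\frac{\ell}{134\,\theta^2}.$$
Since $Q\ge0$ always, the expectation in the lemma is at least $qwD/(536\,\theta^2)\ge\eta wD$. □

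For $u>0$, let $I_u$ be the number of options in $p^*$ that are avoided by some policy whose estimated value is at least $M(Z)-u$.

**Lemma B.3.** *For $w,u>0$, we have $\overline{\mathbb P}(\mathcal R,\ G<w)\le2w$ and $\overline{\mathbb E}[\mathbf 1_{\mathcal R}I_u]\le2Tu$.*

**Proof.** It suffices to prove the bounds without the restriction to $\mathcal R$, conditional on any positive bundle sizes. The scores are then independent Laplace variables, whose density is everywhere at most their upper tail probability.

Given the scores outside root gate 1, $M_2$ is fixed and $M_1$ is a maximum of independent shifted Laplace variables. Let these have densities $f_a$ and distribution functions $F_a$. The density of $M_1$ is
$$\sum_af_a\prod_{b\ne a}F_b\le\sum_a(1-F_a)\prod_{b\ne a}F_b\le1,$$
because the middle expression is the probability that exactly one variable exceeds the given level. This proves the first bound.

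For each option $o$, there is a threshold $\tau_o$, determined by the other scores, such that almost surely $o\in p^*$ exactly when $y_o>\tau_o$. The option is counted by $I_u$ exactly when $\tau_o<y_o\le\tau_o+u$. The conditional probability of this event is at most $u$ times that of $y_o>\tau_o$. Summing over $o$ and using $|p^*|<2T$ proves the second bound. □

We now complete the proof of the proposition. Set
$$u=\sqrt{D/J},\qquad w=352\,u/\eta.$$
The assumption on $J$ ensures that $w\le1$. Fix a regular realization and a procedure as in the proposition. We may assume that $\mathbb E[\mathcal E^2]<\infty$.

The function $F=-(w-G)_+$ is Lipschitz, and $\nabla F=\mathbf 1_{\{G<w\}}(d^*-d^{**})$ almost everywhere. Let $\rho=\mathbb P(G<w)$, which is positive because $G$ is continuous and $G(0)=0$. Averaging Lemma 4.1 over the prior and applying the Cauchy–Schwarz inequality gives
$$w\sqrt{\rho\,\mathbb E[\mathcal E^2]}\ge\mathbb E\big[\mathbf 1_{\{G<w\}}Q\big]-\mathbb E\big[\mathbf 1_{\{G<w\}}(d^*-\hat d)\cdot(d^*-d^{**})\big].\tag{B3}$$

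For a deterministic policy $p$, let $\Delta_p=M(Z)-d_p\cdot Z$. If $\Delta_p\le u$, then $|p^*\setminus p|\le I_u$. Otherwise, $|p^*\setminus p|\le2T\Delta_p/u$. Because $|p|=|p^*|$ and $s_o^2\le4\ell$,
$$(d^*-d_p)\cdot(d^*-d^{**})\le8\ell\,|p^*\setminus p|\le8\ell\,(I_u+2T\Delta_p/u).$$
The two outer expressions are affine in $d_p$, so the inequality between them extends to mixtures. By (B1), $\mathbb E[\Delta]\le10D/J=10u^2$. Hence (B3) gives
$$w\sqrt{\rho\,\mathbb E[\mathcal E^2]}\ge\Psi,\qquad\text{where}\quad\Psi=\mathbb E\big[\mathbf 1_{\{G<w\}}Q\big]-8\ell\,\mathbb E[I_u]-160Du.\tag{B4}$$

Both $\Psi$ and $\rho$ depend only on the realization, and not on the procedure or on $N$. Lemmas B.2 and B.3 give
$$\overline{\mathbb E}[\mathbf 1_{\mathcal R}\Psi]\ge\eta wD-176Du=\frac{\eta wD}2,\qquad\overline{\mathbb E}[\mathbf 1_{\mathcal R}\sqrt\rho\,]\le\sqrt{2w}.$$
Some regular realization therefore has $\Psi/\sqrt\rho\ge\eta wD/(2\sqrt{2w})$. For this realization, (B4) and (B1) show that every procedure under consideration satisfies
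$$\frac{\mathbb E[\mathcal E^2]}{\sigma^2}\ge\frac{\eta^2D}{64w}=\frac{\eta^3\sqrt{JD}}{64\cdot352}\ge2^{-69}\theta^{-30}\sqrt{JD}.$$
The last assertion of the proposition follows from Lemma 4.2. □

## Appendix C

**Proof of Theorem 4.1.** Part (a) follows from Proposition 4.1 with $K\le2^m$. For the other parts we apply Proposition 4.2, noting that a supremum over $\mu$ is at least the prior average.

For (b), let $x=\min\{m,J\}$ and $L=\log_2x$. Take
$$r=\lceil4\log_2L\rceil,\qquad k=\lfloor L-22\log_2L\rfloor.$$
For large $x$, we have $k\ge1$, $r\ge32$, $\theta\le\ell\le L$, and $2^{r/2}\ge L^2\ge3\ell$. The number of states is at most $32xL^{-14}\le m$, and $2^{54}\theta^{20}D\le2^{54}x/L\le J$. Because $D\ge xL^{-22}/2$, we obtain
$$\Gamma(m,J)\ge2^{-70}L^{-41}\sqrt{Jx}.$$
Finally, $\sqrt{Jx}=\min\{J,\sqrt{Jm}\}$.

For (c), let $r=\lfloor(\delta/2)\log_2J\rfloor$ and $\theta_0=4/\delta$. Let $k$ be the largest integer with $2^{54}\theta_0^{20}(k+r)2^k\le J$. For large $J$, we have $1\le k\le\log_2J$, $r\ge32$, $2^{r/2}\ge3\ell$, and $\theta\le\theta_0$. The number of states is at most $2^{k+3}J^\delta\le m$. The maximality of $k$ gives $D\ge2^{-56}\theta_0^{-20}J$. Hence $\Gamma(m,J)\ge2^{-97}\theta_0^{-40}J$. □

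## Appendix D

**Proof of Proposition 4.3.** (a) It suffices to show that every sequence of models with $N\to\infty$ has a subsequence along which the bound holds. The value of a policy is a smooth function of the transition probabilities and mean rewards. Its first two derivatives are bounded when the mean rewards are bounded.

Pass to a subsequence along which these parameters and the covariance matrices of the observations converge. We may also assume that $\sqrt N(V(\pi)-\max_{\pi'}V(\pi'))$ converges to some $c_\pi\in[-\infty,0]$ for each deterministic $\pi$. Let $\hat V_j(\pi)$ and $\hat V_{-j}(\pi)$ be the estimates from fold $j$ and from the other folds. Lyapunov's central limit theorem and a Taylor expansion give the joint convergence
$$\sqrt N\big(\hat V_j(\pi)-V(\pi)\big)\Rightarrow\sqrt J\,\zeta_j\cdot d_\pi,\qquad\sqrt N\big(\hat V_{-j}(\pi)-V(\pi)\big)\Rightarrow h\sum_{l\ne j}\zeta_l\cdot d_\pi.$$
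Here $h$ and the $\zeta_j$ are as in Appendix A, and the $d_\pi$ are vectors with $\max_\pi|d_\pi|^2=\lim N\sigma_N^2$.

Policies with $c_\pi=-\infty$ are selected with vanishing probability. Among the others, ties in the limit have probability zero unless the pairs $(c_\pi,d_\pi)$ coincide, and such ties do not affect the limiting error. Thus $\sqrt N\mathcal E$ converges in distribution to the error analyzed in Appendix A, with $\mu=0$.

Each value error is at most a constant times the norm of the parameter errors. The fourth moments of $\sqrt N\mathcal E$ are therefore bounded, so its second moments converge. The bound follows from Appendix A.

(b) Keep the weights $s_o$ fixed as $N$ grows. This only rescales all rewards by a common factor. The transition data are independent of the rewards and of $\mu$, so they count as independent randomness in the sense of §2.

The law of $(\mu,Z_{\rm cal})$ does not depend on $N$, the best set of options is almost surely unique, and the estimated transition probabilities converge. The two versions of the split therefore use the same options with probability tending to one. Their values are bounded by $\sigma|\mu|$, so the difference between their prior-average values tends to zero. Because $\mathbb E[M(Z)]>0$ and $1/(2J-1)<1/J$, the proof of Lemma 4.2 gives $\mathbb E[\Delta]\le\mathbb E[M(Z)]/J$ for large $N$. Thus (3) applies.

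Finally, the transition terms in the variance formula give $\sigma_N^2\le\sigma^2+C|\mu|^2/N$, where $C$ does not depend on $N$ or $\mu$. For large $N$, the prior mean of $\sigma_N^2$ is less than $2\sigma^2$. Comparing prior means proves the claim for some $\mu$. □

## References

Andrews, D. F., C. L. Mallows. 1974. Scale mixtures of normal distributions. *J. Roy. Statist. Soc. B* **36** 99–102.

Barankin, E. W. 1949. Locally best unbiased estimates. *Ann. Math. Statist.* **20** 477–501.

Bayle, P., A. Bayle, L. Janson, L. Mackey. 2020. Cross-validation confidence intervals for test error. *Adv. Neural Inform. Processing Systems* **33**.

Beier, R., B. Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35** 855–881.

Blum, A., A. Kalai, J. Langford. 1999. Beating the hold-out: Bounds for K-fold and progressive cross-validation. *Proc. 12th Conf. Comput. Learning Theory*, 203–208.

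Bogachev, V. I. 1998. *Gaussian Measures*. American Mathematical Society, Providence, RI.

Brunet, É., B. Derrida. 2004. Exactly soluble noisy traveling-wave equation appearing in the problem of directed polymers in a random medium. *Phys. Rev. E* **70** 016106.

Cohen, A., H. B. Sackrowitz. 1989. Two stage conditionally unbiased estimators of the selected mean. *Statist. Probab. Lett.* **8** 273–278.

Cortines, A. 2016. The genealogy of a solvable population model under selection with dynamics related to directed polymers. *Bernoulli* **22** 2209–2236.

Fithian, W., D. Sun, J. Taylor. 2014. Optimal inference after model selection. arXiv:1410.2597.

Gupta, V., M. Huang, P. Rusmevichientong. 2024. Debiasing in-sample policy performance for small-data, large-scale optimization. *Oper. Res.* **72**. arXiv:2107.12438.

Kumar, R., D. Lokshtanov, S. Vassilvitskii, A. Vattani. 2013. Near-optimal bounds for cross-validation via loss stability. *Proc. 30th Internat. Conf. Machine Learn.*

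Mannor, S., D. Simester, P. Sun, J. N. Tsitsiklis. 2007. Bias and variance approximation in value function estimates. *Management Sci.* **53**(2) 308–322.

Mulmuley, K., U. V. Vazirani, V. V. Vazirani. 1987. Matching is as easy as matrix inversion. *Combinatorica* **7** 105–113.

Nachum, I., R. Urbanke, T. Weinberger. 2025. The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554.

Nachum, I., R. Urbanke, T. Weinberger. 2026. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley, New York.

Rust, J. 1987. Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica* **55**(5) 999–1033.

Shah, S., Y. Li. 2026. Holdout Best-of-N: Unbiased evaluation and its cost. arXiv:2610.08719.

Stein, C. M. 1981. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
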